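\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\bar{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\wt}[1]{\langle #1\rangle}

\title{The Bellman Equation on the Space of Random Variables without Convexity or Differentiability of the Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Bellman equation of mean field type control on the Hilbert space of square integrable random variables. The cost is quadratic in the control, and the individual and common noises are additive, with arbitrary constant matrices. Bensoussan, Graber and Yam solved this equation classically, without common noise, for twice differentiable semiconvex costs on a suitably short horizon. We assume neither convexity nor differentiability. For locally Lipschitz costs satisfying growth and coercivity conditions, the equation holds pointwise wherever the value function is Fr\'echet differentiable, which is the case on a dense $G_\delta$ set. Its second order term is defined as a whole, as the generator of the noise. For costs which are Lipschitz in the $1$-Wasserstein distance, the horizon is arbitrary and we prove more. The singular points with absolutely continuous law lie on countably many Lipschitz hypersurfaces, and so do all singular points if the individual noise is nondegenerate. At each intermediate time an optimal trajectory is almost surely at a regular point, and every optimal control is the gradient feedback. Finally, the value function is the only solution of this kind in a class of semiconcave functionals with locally bounded generator.
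\end{abstract}

\section{INTRODUCTION}

This paper concerns the second order Bellman equation of mean field type control,
\begin{equation}\label{bellman}
\frac{\partial V}{\partial t}+\frac12\Delta V-\frac1{2\lambda}\|D_XV\|^2+F(X)=0,\qquad V(X,T)=F_T(X).
\end{equation}
Here $X$ is a square integrable random variable, the costs $F,F_T$ depend only on its law, and $\frac12\Delta$ is the generator of the noise. With an individual noise $\sigma w$ alone, $\Delta V=((D_X^2V\sigma N,\sigma N))$, where $N$ is a standard Gaussian vector independent of $X$. Bensoussan, Graber and Yam \cite[Theorem 7.2]{BGY} proved in that case that the value function solves \eqref{bellman} classically. Their costs have H\"older continuous second derivatives and are semiconvex, and their horizon is short enough for the control problem to be strictly convex. Our objective is to remove these hypotheses and to allow a common noise.

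The Hilbert space method has since been carried to wider classes of costs \cite{BGY2,BTY}, to degenerate state dependent diffusions \cite{BHTY} and to common noise \cite{BGY3}. For other approaches to classical solutions we refer to \cite{CDLL,GM}. All these works use second derivatives of the data and some form of convexity. \'Swi\c{e}ch and Wessels \cite{SW} obtain spatial $C^{1,1}$ regularity for $C^{1,1}$ data in a model with common noise only.

Without convexity the value function develops singularities, and it is usually described as a viscosity solution; see \cite{BEHZ} and its references. The closest pointwise result is due to Cardaliaguet and Souganidis \cite{CS}; see also \cite{CJMS}. They show that the equation holds classically on an open dense set. Their running cost is $C^2$, their terminal cost is $C^4$, the individual noise is nondegenerate, and there is no common noise, a case which they leave open. Cecchin and Delarue \cite{CD} characterize the value function as the unique semiconcave generalized solution on the torus, again for regular data and nondegenerate individual noise, without common noise.

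We treat arbitrary constant noise matrices, possibly degenerate. Call a point $(X,t)$ \emph{regular} if $V$ is Fr\'echet differentiable there, and \emph{singular} otherwise. Theorem \ref{main1} applies to locally Lipschitz costs with quadratic growth, under the coercivity condition in assumption (A) below. It states that the regular points form a dense $G_\delta$ set, and that at each of them $\Delta V$ exists and \eqref{bellman} holds. Under the semiconvexity hypothesis of \cite{BGY} every point is regular, so the Bellman equation of that paper is recovered for $t<T$. Theorem \ref{main2} applies to costs which are Lipschitz in the Wasserstein distance $W_1$, for every $\lambda$ and $T$. It has three parts:
\begin{itemize}
\item the singular points with absolutely continuous law, and all singular points if $\sigma$ is invertible, lie on countably many Lipschitz hypersurfaces;
\item optimal trajectories are almost surely regular at each intermediate time, and every optimal control is $-D_XV/\lambda$;
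\item $V$ is the only functional in the class $\mathcal S$ of Section \ref{sec:main} which solves \eqref{bellman} at its regular points.
\end{itemize}
For such costs, singular hypersurfaces do occur and may be dense. Hence the open set of \cite{CS} has no analogue here. We do not claim that $V$ has a full Hessian. When both noises are present, we prove the existence of the sum $\Delta V$ of the two second order terms, and not of each term separately.

The method of \cite{BGY} constructs $D_X^2V$ by linearizing the optimality system, which is impossible for our costs. We prove instead that $V$ is jointly semiconcave in $(X,t)$, with exponent $6/5$. At a regular point, the optimality principle then forces the second order term to exist. Several ingredients are adapted from earlier work. Fractional semiconcavity for nonsmooth first order problems is due to Sinestrari \cite{Si}. Rescaling the Brownian motion to obtain regularity in time is an idea of Buckdahn, Cannarsa and Quincampoix \cite{BCQ}, who worked with smoother data in finite dimension. The three parts of Theorem \ref{main2} are modelled on the finite dimensional first order theory in \cite{CaSi}, including the uniqueness theorem of Douglis and Kruzhkov.

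We begin with the formalism and the control problem. Sections \ref{sec:value} and \ref{sec:reg} study the value function and its regular points. The main theorems are in Section \ref{sec:main} and examples in Section \ref{sec:mf}. Proofs of standard facts are placed in the appendices.

\section{FORMALISM}\label{sec:form}

\subsection{LIFTING PROCEDURE}
Let $\cH=L^2(\Omega;\R^n)$, where $(\Omega,\mathbb P)$ is an atomless probability space with separable $L^2$. We write $((\cdot,\cdot))$ and $\|\cdot\|$ for the inner product and the norm, $\mathcal L_X$ for the law of $X$, and $\wt X=1+\|X\|$. A functional is \emph{law invariant} if it depends only on the law of its random arguments. It can then be evaluated on any probability space. The next lemma allows us to change representatives.

\begin{lem}\label{transfer}
Let $Y,Y'$ be square integrable random vectors with the same law, where $Y'$ is defined on an atomless space. An inequality between continuous law invariant functionals which holds at $(Y',H')$ for all square integrable $H'$ also holds at $(Y,H)$ for all square integrable $H$. The same is true when the norms of $H$ and $H'$ are subject to a common bound.
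\end{lem}

\subsection{THE SECOND ORDER OPERATOR}
Fix $n\times n$ matrices $\sigma$ and $\beta$. Let $N$ be a standard Gaussian vector independent of $X$. For a continuous law invariant $G$ with quadratic growth, put
\begin{equation}\label{Delta}
\Pi_hG(X)=\int_{\R^n}G\big(X+\sqrt h\,\sigma N+\sqrt h\,\beta x\big)\,\mathcal L_N(dx),\qquad
\Delta G(X)=\lim_{h\downarrow0}\frac2h\big(\Pi_hG(X)-G(X)\big),
\end{equation}
whenever the limit exists. For smooth $G$ with bounded second derivative, Taylor's formula gives
\[
\Delta G=((D_X^2G\,\sigma N,\sigma N))+\sum_i((D_X^2G\,\beta e_i,\beta e_i)).
\]
If $\beta=0$ and $G$ is differentiable at $X$, then $((D_XG,\sigma N))=0$, because $D_XG$ is a function of $X$. In that case \eqref{Delta} is exactly the limit by which \cite[Section 2]{BGY} defines $((D_X^2G\,\sigma N,\sigma N))$.

\subsection{SEMICONCAVE FUNCTIONALS}
We denote points of the Hilbert space $\cH\times\R$ by $z=(X,t)$ and increments by $\zeta=(H,k)$. Set
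\[
d^2U(z;\zeta)=U(z+\zeta)+U(z-\zeta)-2U(z).
\]
A continuous $U$ on $\cH\times(0,T)$ is called \emph{semiconcave} if for every $\eta>0$ there are $C,r>0$ such that
\[
d^2U(z;\zeta)\le C|\zeta|^{6/5}\qquad\text{for }\|X\|\le1/\eta,\quad \eta\le t\le T-\eta,\quad|\zeta|\le r.
\]
Its regular points are its points of Fr\'echet differentiability. A Lipschitz hypersurface is the graph of a Lipschitz function over a closed hyperplane. The following facts are essentially known; see \cite{CaSi,Za}.

\begin{lem}\label{semi}
Let $U$ be semiconcave.
\begin{enumerate}
\item[(i)] $U$ is locally Lipschitz and has one-sided directional derivatives $U'(z;\zeta)$. The set $\partial^+U(z)$ of linear functionals $\ell\ge U'(z;\cdot)$ is nonempty, and $U'(z;\zeta)=\min_{\ell\in\partial^+U(z)}\ell\cdot\zeta$. Its elements are characterized by
\begin{equation}\label{super}
U(z+\zeta)\le U(z)+\ell\cdot\zeta+C|\zeta|^{6/5}\qquad\text{for }|\zeta|\le r,
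\end{equation}
where $C,r$ are uniform on the sets appearing in the definition above.
\item[(ii)] The point $z$ is regular if and only if there is $\ell$ such that $\ell_j\to\ell$ in norm whenever $\ell_j\in\partial^+U(z_j)$ and $z_j\to z$. In that case
\begin{equation}\label{strict}
U(z')-U(z'')=\ell\cdot(z'-z'')+o(|z'-z''|)\qquad\text{as }z',z''\to z.
\end{equation}
A point at which a smooth function touches $U$ from below is regular.
\item[(iii)] The regular points form a dense $G_\delta$ set. The points at which $\partial^+U$ is not a singleton lie on countably many Lipschitz hypersurfaces.
\item[(iv)] If $-U$ is also semiconcave, then $U$ is $C^1$ and its derivative is locally $\frac15$-H\"older.
\end{enumerate}
\end{lem}

We also need a version of the structure theorem of Lions; compare \cite{GT}.

\begin{lem}\label{law}
Let $U$ be semiconcave and law invariant. For given $t$ and $\pi$, the relation $(Z,\pi)\in\partial^+U(X,t)$ depends only on the law of $(X,Z)$. Regularity of $(X,t)$ depends only on $(\mathcal L_X,t)$, and at a regular point $D_XU(X,t)=\partial_mU(\mathcal L_X,t)(X)$ for a Borel map $\partial_mU(\mathcal L_X,t):\R^n\to\R^n$. These notions do not depend on the atomless space used.
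\end{lem}

The three lemmas are proved in Appendix A. We shall use the Borwein--Preiss principle \cite{BP} in its Hilbert space form \cite[Theorem 1.4.2]{CLSW}. If $f$ is lower semicontinuous and bounded below, $f(x_0)<\inf f+\rho$ and $r>0$, then there are $x,c$ with $|c-x_0|<r$, $|x-c|<r$ and $f(x)\le f(x_0)$, such that $f+\rho r^{-2}|\cdot-c|^2$ is minimal at $x$.

\section{THE STOCHASTIC CONTROL PROBLEM}\label{sec:control}

\subsection{STATE AND COST}
Let $\Omega$ carry an atomless $\sigma$-field $\mathcal F^0$ and an independent $n$-dimensional Wiener process $w$. Let $\mathcal F^s$ be generated by $\mathcal F^0$ and by $w$ up to time $s$, and put $\cH_s=L^2(\mathcal F^s;\R^n)$. Any joint law with finite second moments can be realized in $\cH_0$. The common noise is an $n$-dimensional Wiener process $b$ on a second space $\bar\Omega$, with natural filtration $\mathcal B^s$ and expectation $\bE$. For $\cH$-valued random variables on $\bar\Omega$ we write $\|\xi\|_*^2=\bE\|\xi\|^2$.

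A control on $[0,\tau]$ is a $\mathcal B^s$-progressive $\cH$-valued process with $v(s)\in\cH_s$ and $\int_0^\tau\|v\|_*^2ds<\infty$. For $X\in\cH_0$ the state is
\[
X(s)=X+y(s)+M(s),\qquad y(s)=\int_0^sv(r)\,dr,\qquad M(s)=\sigma w(s)+\beta b(s).
\]
The data do not depend on time, so we always start the clock at zero and define
\begin{gather*}
J_\tau(X,v;\Phi)=\bE\Big[\int_0^\tau\Big(\frac\lambda2\|v(s)\|^2+F(X(s))\Big)ds+\Phi(X(\tau))\Big],\\
V(X,t)=\inf_vJ_{T-t}(X,v;F_T).
\end{gather*}
Controls may use all of $\mathcal F^0$. Under the hypotheses of \cite{BGY} this does not change the value, by Proposition 5.1 there.

A \emph{generalized control} is defined in the same way on any pair of filtered spaces, the first with separable $L^2$, on which $w$ and $b$ are Wiener processes relative to the filtrations. It is \emph{optimal} if its cost equals $V(X,t)$.

\subsection{ASSUMPTIONS}
Throughout, $\lambda,T>0$, the functionals $F,F_T$ are law invariant, and $\sigma,\beta$ are arbitrary. We use one of two assumptions.

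\smallskip
\noindent\textbf{(A)} For $G=F$ and $G=F_T$, we have $|G(X)-G(X')|\le K(\wt X+\wt{X'})\|X-X'\|$. Moreover, there are $c',c_T'\ge0$ such that
\[
F(X)\ge-\frac{c'}2\|X\|^2-K\wt X,\qquad F_T(X)\ge-\frac{c_T'}2\|X\|^2-K\wt X,\qquad\lambda_T:=\lambda-c_T'T-c'\frac{T^2}2>0.
\]

\noindent\textbf{(B)} For $G=F$ and $G=F_T$, we have $|G(X)-G(X')|\le K\,\E|X-X'|$. Equivalently, $G$ is $K$-Lipschitz for $W_1$.

\smallskip
The inequality $\lambda_T>0$ serves to keep $V$ finite. It is no restriction for costs bounded below. Nor is it one under (B), which implies (A) with $c'=c_T'=0$. It is the condition used in the proofs of \cite{BGY}, although $c'$ and $c'_T$ are interchanged in its statement there. Since it persists when $T$ is slightly increased, results on $0<t<T$ also cover $t=0$. Below, $C$ denotes constants depending only on the data, and $C_\eta$ may also depend on $\eta$.

\subsection{OPTIMALITY PRINCIPLE}
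\begin{prop}\label{dpp}
Assume \textup{(A)}.
\begin{enumerate}
\item[(i)] $V$ is finite and law invariant, and it does not depend on the choice of $(\mathcal F^0,w,b)$. It satisfies
\begin{equation}\label{lip}
|V(X,t)-V(X',t)|\le C(\wt X+\wt{X'})\|X-X'\|.
\end{equation}
Under \textup{(B)}, $V(\cdot,t)$ is $K(1+T)$-Lipschitz for $W_1$.
\item[(ii)] For $0<\delta\le T-t$, we have $V(X,t)=\inf_vJ_\delta(X,v;V(\cdot,t+\delta))$.
\item[(iii)] There is $\delta_0>0$ such that, for $\delta\le\delta_0$, this infimum may be restricted to controls satisfying
\begin{equation}\label{energy}
\int_0^\delta\|v\|_*^2ds\le C\wt X^2\delta.
\end{equation}
For these controls $\|y(s)\|_*\le C\wt X\delta$ on $[0,\delta]$. Moreover,
\begin{equation}\label{short}
|V(X,t)-\Pi_\delta V(X,t+\delta)|\le C\wt X^2\delta,\qquad|V(X,t)-V(X,t+\delta)|\le C\wt X^2\sqrt\delta.
\end{equation}
\item[(iv)] For every generalized control, $s\mapsto J_s(X,v;V(\cdot,t+s))$ is nondecreasing on $[0,T-t]$. It is constant if the control is optimal.
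\end{enumerate}
\end{prop}
The proof is given in Appendix B.

\section{A STUDY OF THE VALUE FUNCTION}\label{sec:value}

\subsection{SEMICONCAVITY IN THE STATE}
\begin{prop}\label{space}
Under \textup{(A)}, for all $X,H\in\cH$ and $t<T$,
\[
V(X+H,t)+V(X-H,t)-2V(X,t)\le C\Big(\wt X^{1/2}\|H\|^{3/2}+\frac{\|H\|^2}{T-t}\Big).
\]
\end{prop}
\begin{proof}
We may take $X,H\in\cH_0$ with $H\neq0$. Let $\delta\le\min(\delta_0,T-t)$, and let $v$ be nearly optimal in Proposition \ref{dpp}(ii) and satisfy \eqref{energy}. From $X\pm H$ use the controls $v\mp H/\delta$. Their states are $X(s)\pm(1-s/\delta)H$, so both end at $X(\delta)$. The sum of the two control costs exceeds twice that of $v$ by $\lambda\|H\|^2/\delta$. Each integral of $F$ changes by at most $C\delta(\wt X+\|H\|)\|H\|$. The second difference is therefore at most $C(\|H\|^2/\delta+\delta\wt X\|H\|)$. Choose $\delta=\min\{(\|H\|/\wt X)^{1/2},\delta_0,T-t\}$.
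\end{proof}

\subsection{REGULARITY IN TIME}
Changing the horizon amounts to changing the size of the noise. Indeed, Brownian scaling and Proposition \ref{dpp}(i) give, for $a>0$,
\begin{equation}\label{scale}
\inf_vJ_{a\delta}(X,v;\Phi)=\inf_v\bE\Big[\int_0^\delta\Big(\frac\lambda{2a}\|v\|^2+aF(X^a(s))\Big)ds+\Phi(X^a(\delta))\Big].
\end{equation}
Here $\Phi=V(\cdot,t')$ with $a\delta\le t'\le T$, the controls on the right are defined on $[0,\delta]$, and $X^a(s)=X+y(s)+\sqrt a\,M(s)$.

\begin{prop}\label{joint}
Assume \textup{(A)}. For every $\eta>0$ there is $r_\eta>0$ such that
\begin{equation}\label{sc}
d^2V((X,t);\zeta)\le C_\eta\wt X^2|\zeta|^{6/5}\qquad\text{for }t\in[\eta,T-\eta],\ |\zeta|\le r_\eta.
\end{equation}
In particular $V$ is semiconcave. Furthermore, for $t,t'\in[\eta,T-\eta]$ and $0<h\le1$,
\begin{equation}\label{bounds}
|V(X,t)-V(X,t')|\le C_\eta\wt X^2|t-t'|,\qquad|\Pi_hV(X,t)-V(X,t)|\le C_\eta\wt X^2h.
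\end{equation}
\end{prop}
\begin{proof}
Write $\zeta=(H,-k)$ with $X,H\in\cH_0$, and put
\[
r=|\zeta|,\qquad\delta=r^{2/5},\qquad\kappa=k/\delta,\qquad a_\pm=1\pm\kappa,\qquad\Phi=V(\cdot,t+\delta).
\]
For small $r$ we have $|\kappa|\le r^{3/5}\le\frac12$ and $2\delta\le\min(\eta,\delta_0)$. By the optimality principle, $V(X\pm H,t\mp k)$ is given by \eqref{scale} with $a=a_\pm$ and initial condition $X\pm H$.

Write $\sqrt{a_\pm}=1+\theta_0\pm\theta_1$, so that $|\theta_0|\le\kappa^2$ and $|\theta_1|\le|\kappa|$. Set $A(s)=\theta_0M(s)$ and $B(s)=H+\theta_1M(s)$. Since $\|M(s)\|_*\le C\sqrt\delta$ on $[0,\delta]$,
\begin{equation}\label{AB}
\|A(s)\|_*\le Cr^{7/5},\qquad\|B(s)\|_*\le Cr^{4/5}.
\end{equation}
Take a nearly optimal control $v$ for $(X,t)$ satisfying \eqref{energy}, with state $X(s)$, and use it in both scaled problems. The resulting states are $X_\pm=X(\cdot)+A\pm B$. We compare the sum of the two costs with twice the cost of $v$.

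Because $a_+^{-1}+a_-^{-1}-2\le C\kappa^2$, the control costs contribute at most $C\wt X^2\kappa^2\delta\le C\wt X^2r^{8/5}$. Because $a_++a_-=2$, the running costs contribute
\[
\sum_\pm a_\pm\,\bE\int_0^\delta\big(F(X_\pm(s))-F(X(s))\big)ds\le C\wt X\,\delta\,r^{4/5}=C\wt X\,r^{6/5}.
\]
For the terminal costs, apply Proposition \ref{space} at the point $X(\delta)+A(\delta)$ with increment $B(\delta)$, and then \eqref{lip}. By H\"older's inequality on $\bar\Omega$, they contribute at most
\[
C_\eta\big(\wt X^{1/2}\|B(\delta)\|_*^{3/2}+\|B(\delta)\|_*^2\big)+C\wt X\|A(\delta)\|_*\le C_\eta\wt X\,r^{6/5}.
\]
This proves \eqref{sc}.

Now apply inequality \eqref{slope} of Appendix A to $t\mapsto V(X,t)/\wt X^2$. This function is bounded and semiconcave uniformly in $X$, so we obtain the first bound in \eqref{bounds}. For small $h$ the second follows from the first and \eqref{short}. For the remaining $h\le1$ it follows from \eqref{lip}.
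\end{proof}

\subsection{THE CONVEX CASE}
The next result is used only to connect Theorem \ref{main1} with \cite{BGY}.

\begin{prop}\label{convex}
Assume \textup{(A)}, and let $F+\frac{c'}2\|\cdot\|^2$ and $F_T+\frac{c_T'}2\|\cdot\|^2$ be convex. Then $-V$ is semiconcave.
\end{prop}
\begin{proof}
Let $\tau\le T$. Since $\lambda_T>0$, the quadratic form
\[
\lambda\int_0^\tau\|v\|_*^2ds-c'\int_0^\tau\|X+y(s)\|_*^2ds-c_T'\|X+y(\tau)\|_*^2+2C\|X\|^2
\]
is nonnegative for large $C$. Hence $J_\tau(X,v;F_T)+C\|X\|^2$ is convex in $(X,v)$, and $V(\cdot,t)+C\|\cdot\|^2$ is convex.

Keep the notation of the preceding proof, and let constants depend on $\eta$ and on a bound for $\|X\|$. Take nearly optimal controls $v_\pm$ for the two scaled problems, satisfying \eqref{energy}, with states $X_\pm$. Let $\bar X$ be the state of $\bar v=(v_++v_-)/2$ in the unscaled problem from $X$. Put $e^2=\int_0^\delta\|v_+-v_-\|_*^2ds$. Then $\frac12(X_++X_-)=\bar X+A$ and $\|X_\pm-\bar X\|_*\le Cr^{4/5}+\sqrt\delta\,e$.

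We compare the mean of the two costs with the cost of $\bar v$. The identity
\[
\sum_\pm\frac{\|v_\pm\|^2}{2a_\pm}=\|\bar v\|^2+\frac{1-\kappa^2}4\Big\|\frac{v_+}{a_+}-\frac{v_-}{a_-}\Big\|^2
\]
shows that the control costs contribute at least $ce^2-Cr^{8/5}$, with $c>0$. The running costs contribute at least $-C(r^{6/5}+\delta^{3/2}e)$. By the semiconvexity of $\Phi$, the terminal costs contribute at least $-C(r^{7/5}+\delta e^2)$. For small $\delta$ the total is at least $-C(r^{6/5}+\delta^3)$, and $\delta^3=r^{6/5}$.
\end{proof}

\section{REGULAR POINTS}\label{sec:reg}

\subsection{A CRITERION}
In infinite dimension, uniqueness of the supergradient gives only G\^ateaux differentiability. The obstruction in our setting is that a limit of supergradients may assign several velocities to the same position. The following proposition rules this out. Case (b) is akin to the absence of mass splitting in Brenier's theorem \cite{Br}.

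\begin{prop}\label{crit}
Let $U$ be semiconcave, law invariant and $K$-Lipschitz in $X$ for $W_1$. Suppose that $\partial^+U(X,t)$ is a singleton. Then $(X,t)$ is regular in each of the following cases:
\begin{enumerate}
\item[(a)] $\Omega$ carries a uniform random variable independent of $X$;
\item[(b)] $\mathcal L_X$ is absolutely continuous;
\item[(c)] $\sigma$ is invertible and $\Pi_hU(X,t)-U(X,t)\ge-Ch$ for small $h$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $(Z_j,\pi_j)\in\partial^+U(X_j,t_j)$ with $(X_j,t_j)\to(X,t)$. Since $((Z_j,H))\ge-K\E|H|$ for all $H$, we have $|Z_j|\le K$ a.s. Along a subsequence, $\pi_j\to\pi$ and the laws of $(X_j,Z_j)$ converge in $W_2$ to some $\gamma$. Choose copies converging in $L^2$ and pass to the limit in \eqref{super}. By Lemma \ref{law},
\begin{equation}\label{plan}
(\hat Z,\pi)\in\partial^+U(\hat X,t)\qquad\text{for every pair $(\hat X,\hat Z)$ of law }\gamma.
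\end{equation}

It is enough to prove that $\hat Z=f(\hat X)$ for a Borel map $f$. Indeed, $(f(X),\pi)$ is then the unique element of $\partial^+U(X,t)$. Also $\|Z_j\|\to\|f(X)\|$, and $((Z_j,\varphi(X)))\to((f(X),\varphi(X)))$ for bounded continuous $\varphi$. Hence $Z_j\to f(X)$ in $\cH$. As every subsequence has a further subsequence with this limit, Lemma \ref{semi}(ii) applies.

In case (a), construct on $\Omega$ two variables $Z,Z'$, conditionally independent given $X$, such that $(X,Z)$ and $(X,Z')$ have law $\gamma$. By \eqref{plan} and uniqueness, $Z=Z'$. So $Z$ is a function of $X$.

In the other two cases, realize $(\hat X,\hat Z)$ on a space carrying an independent uniform variable. Suppose that $\xi=\hat Z-\E[\hat Z\,|\,\hat X]$ is not zero.

In case (b), choose a unit vector $e$ such that $S=\{e\cdot\xi<0\}$ has positive probability. Let $S'$ be conditionally independent of $\hat Z$ given $\hat X$, with the same conditional probability as $S$. Put $H=(1_S-1_{S'})e$. Then $((\hat Z,H))=\E[e\cdot\xi\,1_S]<0$. The restrictions of $\hat X$ to $\{H=e\}$ and to $\{H=-e\}$ have the same sub-probability density $\rho$. Thus, for every $1$-Lipschitz $\varphi$,
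\begin{align*}
\E\varphi(\hat X+\epsilon H)-\E\varphi(\hat X)&=\int\big(\varphi(x+\epsilon e)-\varphi(x)\big)\big(\rho(x)-\rho(x+\epsilon e)\big)dx\\
&\le\epsilon\|\rho-\rho(\cdot+\epsilon e)\|_{L^1}.
\end{align*}
By Kantorovich duality, the $W_1$ distance between the laws of $\hat X+\epsilon H$ and $\hat X$ is $o(\epsilon)$. So $U'((\hat X,t);(H,0))=0>((\hat Z,H))$, which contradicts \eqref{plan}.

In case (c), choose a unit vector $e$ with $e\cdot\sigma^*\xi\not\equiv0$. Conditionally on $\hat X$, couple a standard scalar Gaussian antimonotonically with $e\cdot\sigma^*\hat Z$. Complete it with independent components orthogonal to $e$. This gives a standard Gaussian vector $N$, independent of $\hat X$, with $((\hat Z,\sigma N))<0$. Since $U$ is Lipschitz, \eqref{super} holds for all increments $(H,0)$ after enlarging $C$. Consequently
\[
\Pi_hU(X,t)-U(X,t)\le\sqrt h\,((\hat Z,\sigma N))+Ch^{3/5},
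\]
which contradicts the hypothesis as $h\downarrow0$.
\end{proof}

\subsection{OPTIMAL TRAJECTORIES}
\begin{prop}\label{traj}
Assume \textup{(B)}. Let $u$ be an optimal generalized control for $(X,t)$, with state $Y$, and let $0<s<T-t$. Then $z=(Y(s),t+s)$ is almost surely a regular point of $V$.
\end{prop}
\begin{proof}
Let $\mathcal G^r$ be the filtration of the first space. We add to $\mathcal G^0$ an independent uniform variable; this does not affect optimality. Let $\mathcal K=L^2(\bigvee_{r<s}\mathcal G^r;\R^n)$. It contains $Y(s)$ and $M(s)$, by continuity of paths. We regard $V$ as a functional on $\mathcal K\times(0,T)$ and put
\[
\Theta(\zeta)=V'(z;\zeta)+V'(z;-\zeta)=\min_{\ell\in\partial^+V(z)}\ell\cdot\zeta-\max_{\ell\in\partial^+V(z)}\ell\cdot\zeta\le0.
\]

Let $H$ be $\mathcal G^r$-measurable for some $r<s$, and let $0<\rho<s-r$. Add $\pm\epsilon H/\rho$ to $u$ on $[s-\rho,s]$. Proposition \ref{dpp}(iv), applied to both signs, gives
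\[
0\le\frac{\lambda\epsilon^2\|H\|^2}\rho+2K\epsilon\rho\|H\|+\bE\,d^2V(z;(\epsilon H,0)).
\]
Divide by $\epsilon$, let $\epsilon\downarrow0$, and then let $\rho\downarrow0$. We find $\Theta(H,0)=0$ a.s. Using a countable dense set of such $H$, we conclude that almost surely all elements of $\partial^+V(z)$ have the same $\mathcal K$-component.

Next stretch the interval $[s-\rho,s]$ by a factor $a$, as in \eqref{scale}. With $M'(r)=M(r)-M(s-\rho)$, Proposition \ref{dpp}(iv) yields
\begin{multline*}
\bE V(Y(s-\rho),t+s-\rho)\le\bE\int_{s-\rho}^s\Big(\frac\lambda{2a}\|u\|^2+aF\big(Y+(\sqrt a-1)M'\big)\Big)dr\\
+\bE V\big(Y(s)+(\sqrt a-1)M'(s),\,t+s+(a-1)\rho\big),
\end{multline*}
with equality for $a=1$. Add the inequalities for $a=1\pm\kappa$ and subtract twice the equality. The integrals contribute at most $O(\kappa^2)+C\kappa\rho^{3/2}$. Dividing by $\kappa$ and letting $\kappa\downarrow0$, with \eqref{bounds} for domination, we get
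\[
\bE\,\Theta\big(\tfrac12M'(s),\rho\big)\ge-C\rho^{3/2}.
\]
By the previous paragraph the left side equals $\rho\,\bE\Theta(0,1)$. Letting $\rho\downarrow0$ shows that $\Theta(0,1)=0$ a.s. So $\partial^+V(z)$ is a.s. a singleton, and Proposition \ref{crit}(a) applies.
\end{proof}

\section{MAIN RESULT}\label{sec:main}

\subsection{PRELIMINARIES}
Let $\mathcal S$ be the class of law invariant functionals $U$ on $\cH\times[0,T]$ with the following properties:
\begin{itemize}
\item $U$ is uniformly continuous on bounded sets, and $W_1$-Lipschitz in $X$ uniformly in $t$;
\item $U$ is semiconcave on $\cH\times(0,T)$;
\item $U$ satisfies the two bounds \eqref{bounds} for every $\eta>0$.
\end{itemize}
Under (B), Propositions \ref{dpp} and \ref{joint} show that $V\in\mathcal S$.

The next lemma separates the noise, which has size $\sqrt h$, from displacements of size $h$.

\begin{lem}\label{expand}
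Let $U$ be law invariant and semiconcave, and let it satisfy \eqref{lip} and \eqref{bounds}. Let $(X,t)$ be regular, with $X\in\cH_0$. For fixed $C_0$, uniformly over $\cH$-valued random variables $y$ with $\|y\|_*\le C_0h$,
\[
\bE U(X+y+M(h),t+h)=\Pi_hU(X,t)+h\frac{\partial U}{\partial t}(X,t)+\bE((D_XU(X,t),y))+o(h).
\]
\end{lem}
\begin{proof}
We have $\Pi_hU(X,t)=\bE U(X+M(h),t)$. Put
\[
Q=U(X+y+M(h),t+h)-U(X+M(h),t)-h\frac{\partial U}{\partial t}(X,t)-((D_XU(X,t),y)).
\]
Given $\epsilon>0$, \eqref{strict} provides $r>0$ such that $|Q|\le\epsilon(\|y\|+h)$ on the event $\Gamma=\{\|M(h)\|+\|y\|+h\le r\}$. The probability of $\Gamma^c$ tends to zero uniformly in $y$. On $\Gamma^c$ we use
\[
|Q|\le C\big(W^2h+W\|y\|+\|y\|^2\big),\qquad W=\wt X+\|M(h)\|.
\]
The moments of $W$ are bounded, so the Cauchy--Schwarz inequality gives $\bE[|Q|1_{\Gamma^c}]=o(h)$.
\end{proof}

\subsection{BELLMAN EQUATION}
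We now state the two main theorems. In both, $\sigma$ and $\beta$ are arbitrary.

\begin{theorem}\label{main1}
Assume \textup{(A)}. The set $\mathcal R$ of regular points of $V$ is a law invariant dense $G_\delta$ subset of $\cH\times(0,T)$. At every point of $\mathcal R$ the limit $\Delta V$ exists, and
\begin{equation}\label{eq}
\frac{\partial V}{\partial t}+\frac12\Delta V-\frac1{2\lambda}\|D_XV\|^2+F(X)=0.
\end{equation}
The maps $\partial V/\partial t$, $D_XV$ and $\Delta V$ are continuous on $\mathcal R$.

If in addition $F+\frac{c'}2\|\cdot\|^2$ and $F_T+\frac{c_T'}2\|\cdot\|^2$ are convex, then $\mathcal R=\cH\times(0,T)$ and these three maps are locally H\"older continuous.
\end{theorem}

\begin{theorem}\label{main2}
Assume \textup{(B)}, with arbitrary $\lambda,T>0$. Then \eqref{eq} holds on $\mathcal R$, and the following statements are true.
\begin{enumerate}
\item[(i)] The singular points $(X,t)$ with $\mathcal L_X$ absolutely continuous lie on countably many Lipschitz hypersurfaces of $\cH\times\R$. If $\sigma$ is invertible, this is true of all singular points.
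\item[(ii)] Let $u$ be an optimal generalized control from any initial condition $(X,t)$, with state $Y$. For every $s\in(0,T-t)$, the point $(Y(s),t+s)$ is almost surely regular. For almost every $s$, almost surely,
\begin{equation}\label{feedback}
u(s)=-\frac1\lambda D_XV(Y(s),t+s).
\end{equation}
\item[(iii)] $V$ is the only $U\in\mathcal S$ such that $U(\cdot,T)=F_T$ and, at every regular point of $U$, the limit $\Delta U$ exists and \eqref{eq} holds for $U$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main1}]
The properties of $\mathcal R$ follow from Proposition \ref{joint} and Lemmas \ref{semi} and \ref{law}. Let $(X,t)\in\mathcal R$. By Lemma \ref{law} we may take $X\in\cH_0$, and then $Z=D_XV(X,t)\in\cH_0$.

In the optimality principle on $[0,h]$, restrict the infimum to controls with $\int_0^h\|v\|_*^2ds\le C_1h$. By \eqref{energy} this is legitimate for large $C_1$, and we also require $C_1\ge\|Z\|^2/\lambda^2$. Uniformly over these controls, $\|y(h)\|_*=O(h)$ and $\bE\int_0^hF(X(s))ds=hF(X)+O(h^{3/2})$. Lemma \ref{expand} gives
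\[
V(X,t)=\Pi_hV(X,t)+h\frac{\partial V}{\partial t}+hF(X)+\inf_v\bE\int_0^h\Big(\frac\lambda2\|v\|^2+((Z,v))\Big)ds+o(h).
\]
The infimum equals $-h\|Z\|^2/(2\lambda)$, and it is attained at the admissible control $v=-Z/\lambda$. Dividing by $h$ shows both that the limit \eqref{Delta} exists and that \eqref{eq} holds.

The first derivatives are continuous on $\mathcal R$ by Lemma \ref{semi}(ii), and $\Delta V$ is then continuous by \eqref{eq}. The last assertion follows in the same way from Proposition \ref{convex} and Lemma \ref{semi}(iv).
\end{proof}

\subsection{OPTIMAL FEEDBACK}
For the rest of this section we assume (B). We call $U\in\mathcal S$ a \emph{solution} if it satisfies \eqref{eq} at all of its regular points.

\begin{lem}\label{verif}
Let $U$ be a solution and let $v$ be a generalized control from $(X,t)$. The function $\psi(s)=J_s(X,v;U(\cdot,t+s))$ is locally absolutely continuous on $(0,T-t)$. For almost every $s$ such that $(X(s),t+s)$ is a.s. regular for $U$,
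\[
\psi'(s)=\frac\lambda2\Big\|v(s)+\frac1\lambda D_XU(X(s),t+s)\Big\|_*^2.
\]
\end{lem}
\begin{proof}
The Lipschitz property of $U$ and \eqref{bounds} give, locally in $s$,
\[
|\psi(s+h)-\psi(s)|\le C\int_s^{s+h}(1+\|v\|_*^2)\,dr.
\]
This proves absolute continuity. Let $s$ be a Lebesgue point of $v$, in the mean square sense for $\|\cdot\|_*$. Replacing $v$ by $v(s)$ on $[s,s+h]$ changes $\psi(s+h)$ by $o(h)$. Condition on the past of the common noise at time $s$. By Lemma \ref{expand} and the existence of $\Delta U$, the conditional difference quotient converges almost surely to
\[
\frac\lambda2\|v(s)\|^2+F(X(s))+\frac{\partial U}{\partial t}+((D_XU,v(s)))+\frac12\Delta U.
\]
By \eqref{eq}, this equals $\frac\lambda2\|v(s)+D_XU/\lambda\|^2$. By \eqref{bounds} the quotient is dominated by $C(\wt{X(s)}^2+\|v(s)\|^2)$, so we may take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}(i) and (ii)]
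Part (i) follows from Lemma \ref{semi}(iii) and Proposition \ref{crit}(b),(c). The hypothesis of (c) is supplied by \eqref{bounds}. The first claim of (ii) is Proposition \ref{traj}. For $U=V$ and $v=u$, the function $\psi$ is constant by Proposition \ref{dpp}(iv). Lemma \ref{verif} then gives \eqref{feedback}.
\end{proof}

\subsection{UNIQUENESS}
A solution is constrained only at its regular points, and a given trajectory may consist entirely of singular ones. We first show that a small random perturbation of the control removes this difficulty.

\begin{prop}\label{sub}
Let $U$ be a solution, $X,v\in\cH_0$ and $0<t<t+h<T$. For the constant control $v$,
\[
U(X,t)\le J_h(X,v;U(\cdot,t+h)).
\]
\end{prop}
\begin{proof}
Only the law of $(X,v)$ matters. We may therefore take $\Omega=\Omega'\times\R^n$, where $\Omega'$ carries $X,v,w$ and the last coordinate $N$ is an $\mathcal F^0$-measurable standard Gaussian.

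For each rational $r\in[0,h)$ choose a countable family which is total in $\cH_r$ and consists of products $Y\varphi(N)$, with $Y$ bounded and defined on $\Omega'$, and $\varphi\in C_c^\infty(\R^n)$. Enumerate all these elements, with their times, as $(r_j,H_j)_{j\ge1}$. Normalize them so that $|H_j|\le1$ and $H_j$ is $1$-Lipschitz in $N$. For every $s\in(0,h)$ the family $\{H_j:r_j<s\}$ is total in $\cH_s$, because the filtration is left continuous.

Fix $0<\epsilon<T-t-h$. Let $\theta_j$, $j\ge0$, be independent and uniform on $[0,\epsilon2^{-j-1}/(1+T)]$. Start from $(X+\epsilon N,t+\theta_0)$ and use the control $v^\theta(s)=v+\sum_{j\ge1}\theta_j1_{\{s\ge r_j\}}H_j$. The state is
\[
X^\theta(s)=X+sv+M(s)+\epsilon N+\sum_{j\ge1}\theta_j(s-r_j)_+H_j.
\]
Fix $s\in(0,h)$ and a path of the common noise. The last sum is $\frac\epsilon2$-Lipschitz in $N$. For each $\omega'\in\Omega'$, the map $N\mapsto X^\theta(s)$ is therefore bi-Lipschitz, and so the law of $X^\theta(s)$ is absolutely continuous.

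The function $\theta\mapsto U(X^\theta(s),t+\theta_0+s)$ is Lipschitz in each coordinate. For almost every $\theta$, all of its partial derivatives thus exist. At such a $\theta$, all supergradients of $U$ in $\cH_s\times\R$ agree on the total family formed by $(0,1)$ and the $(H_j,0)$ with $r_j<s$. Hence the supergradient is unique. Proposition \ref{crit}(b), applied on $(\Omega,\mathcal F^s)$, shows that $(X^\theta(s),t+\theta_0+s)$ is regular.

The regular set is Borel, so Fubini's theorem provides a $\theta$ for which this point is almost surely regular for almost every $s$. By Lemma \ref{verif},
\[
U(X+\epsilon N,t+\theta_0)\le J_h\big(X+\epsilon N,v^\theta;U(\cdot,t+\theta_0+h)\big).
\]
Since $|v^\theta-v|\le\epsilon$ and $\theta_0\le\epsilon$, we conclude by letting $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}(iii)]
We know that $V$ is a solution. By symmetry it suffices to show that two solutions $U_1,U_2$ with the same terminal value satisfy $U_1\le U_2$. Suppose not. We double the variables, as in the theory of viscosity solutions. For $\xi=(X,t,Y,s)$ with $t,s\in(0,T]$, put
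\[
\Psi(\xi)=U_1(Y,s)-U_2(X,t)-\frac{\|X-Y\|^2+|t-s|^2}{2\epsilon}-\mu e^{-\Lambda t}(1+\|X\|^2)-\frac\mu t-\frac\mu s,
\]
and let $\Psi=-\infty$ for other times. Here $\Lambda=1+K_2/\lambda+\operatorname{tr}(\sigma\sigma^*+\beta\beta^*)$, where $K_2$ is the Lipschitz constant of $U_2$.

The $U_i$ grow at most linearly, so $\Psi$ is upper semicontinuous and bounded above. Fix $\mu>0$ so small that $\sup\Psi\ge2\alpha$, with $\alpha>0$ independent of $\epsilon\le1$. On $\{\Psi\ge\alpha\}$ we have
\[
\|X\|\le C_\mu,\qquad\|X-Y\|^2+|t-s|^2\le C_\mu\epsilon.
\]
By uniform continuity and the common terminal value, $t,s<T$ on this set when $\epsilon$ is small.

For $0<\rho<\alpha$, the Borwein--Preiss principle gives $\xi$ and $c$ such that $|\xi-c|\le1$, $\Psi(\xi)\ge\alpha$, and $\Psi-\rho|\cdot-c|^2$ is maximal at $\xi$. By Lemma \ref{transfer} we may replace the four random components of $(\xi,c)$ by a copy in $\cH_0$, and maximality is preserved.

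A smooth function touches $U_2$ from below at $(X,t)$, so this point is regular for $U_2$. Put $v=-D_XU_2(X,t)/\lambda\in\cH_0$, so that $\|v\|\le K_2/\lambda$. We now move both points with the same control and the same noise:
\[
\xi_h=\big(X+hv+M(h),\ t+h,\ Y+hv+M(h),\ s+h\big).
\]
Proposition \ref{sub} for $U_1$, and Lemma \ref{expand} with \eqref{eq} for $U_2$, give
\begin{align*}
\bE U_1(Y+hv+M(h),s+h)-U_1(Y,s)&\ge-h\big(\tfrac\lambda2\|v\|^2+F(Y)\big)+o(h),\\
\bE U_2(X+hv+M(h),t+h)-U_2(X,t)&=-h\big(\tfrac\lambda2\|v\|^2+F(X)\big)+o(h).
\end{align*}
The term with $1/\epsilon$ does not change. By the choice of $\Lambda$, the mean of $e^{-\Lambda t}(1+\|X\|^2)$ has nonpositive derivative along $\xi_h$ at $h=0$. Finally, $\bE|\xi_h-c|^2\le|\xi-c|^2+Ch$. Maximality at $\xi$ therefore implies
\[
0\ge F(X)-F(Y)+\frac\mu{T^2}-C\rho\ge\frac\mu{T^2}-K\sqrt{C_\mu\epsilon}-C\rho.
\]
This is false for small $\epsilon$ and $\rho$.
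\end{proof}

\section{MEAN FIELD TYPE CONTROL PROBLEMS}\label{sec:mf}

\subsection{INTERPRETATION}
Let $m_s$ be the law of the state conditional on the common noise. By Lemma \ref{law}, \eqref{feedback} reads
\[
u(s)=-\frac1\lambda\,\partial_mV(m_s,t+s)(Y(s)).
\]
Thus, under (B), one feedback law describes all optimal controls, even when the minimizer is not unique. Assumption (B) covers $W_1(m,\nu)$, interaction energies $\iint\varphi(x-x')m(dx)m(dx')$ with any Lipschitz $\varphi$, and finite maxima and minima of such costs.

When $\beta=0$, optimal generalized controls exist under (B). Indeed, along a minimizing sequence $\E\int|\dot y|^2ds$ is bounded. The laws of $(X,w,y)$ are then tight, and those of $X(s)$ are relatively compact for $W_1$. In the limit, $w$ is a Wiener process for the filtration generated by $(X,w,y)$. The energy is lower semicontinuous and the other costs converge. For $\beta\ne0$ we make no existence claim.

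\subsection{EXAMPLES}
Take $n=1$, $\beta=0$, any $\sigma$, $F=0$ and $F_T(X)=\varphi(\E X)$, with $\varphi$ concave and Lipschitz. Put $x=\E X$ and $\tau=T-t$. By Jensen's inequality deterministic constant controls suffice, and
\[
V(X,t)=g(x,t):=\min_{q\in\R}\Big\{\varphi(q)+\frac{\lambda(q-x)^2}{2\tau}\Big\}.
\]
For $\varphi(q)=-|q|$ we get $V=-|\E X|-\tau/(2\lambda)$. The singular set is a hyperplane, so Theorem \ref{main2}(i) gives the correct codimension.

If the corners of $\varphi$ are dense, then the singular set is dense. To see this, suppose that $g(\cdot,t)$ is differentiable on an interval. The minimizer $q(x)$ is then unique and continuous there. Being concave, $\varphi$ must be differentiable at each minimizer, with $\varphi'(q)=\lambda(x-q)/\tau$. The range of $q(\cdot)$ is thus an interval without corners, hence a point. But then $x=q+\tau\varphi'(q)/\lambda$ is constant on the interval, which is absurd.

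Lastly, the bound on $\Pi_hU-U$ cannot be omitted from the definition of $\mathcal S$. Take $n=1$, $\sigma=0$, $\beta=1$, $F=1/(2\lambda)$ and $F_T(X)=-|\E X|$. The functional $U(X,t)=-|\E X|$ has all the other properties and solves \eqref{eq} at its regular points. However, $\Pi_hU-U=-\sqrt{2h/\pi}$ when $\E X=0$, so $U\ne V$ by \eqref{bounds}.

\appendix
\section{Proofs of the statements in Section \ref{sec:form}}

\subsection{Proof of Lemma \ref{transfer}}
Choose Borel maps $p_j$ with finite range such that $p_j(Y)\to Y$ in $L^2$. The level sets of $p_j(Y')$ are atomless. Hence there is $H_j'$ such that $(p_j(Y'),H_j')$ has the law of $(p_j(Y),H)$. The laws of $(Y',H_j')$ converge in $W_2$ to that of $(Y,H)$, and $H_j'$ has the law of $H$. Pass to the limit in the inequality. \qed

\subsection{Proof of Lemma \ref{semi}}
(i) Expand $\phi(\theta)=U(z+\theta\zeta)-(1-\theta)U(z)-\theta U(z+\zeta)$ on $[0,1]$ in the dyadic tent functions of height one. A coefficient at level $j$ is $-\frac12$ times a second difference with increment $2^{-j-1}\zeta$. It is therefore at least $-C2^{-6j/5}|\zeta|^{6/5}$. The tents of level $j$ sum to at most $2^{j+1}\theta$. Summing over $j$ gives
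\begin{equation}\label{slope}
\frac{U(z+\theta\zeta)-U(z)}\theta\ge U(z+\zeta)-U(z)-C|\zeta|^{6/5},\qquad0<\theta\le1.
\end{equation}
Since $U$ is locally bounded, its difference quotients are locally bounded below. Exchanging the endpoints bounds them above. By \eqref{slope} they are monotone up to a vanishing error, so $U'(z;\zeta)$ exists and is at least the right side of \eqref{slope}. The midpoint inequality shows that $U'(z;\cdot)$ is concave. It is also Lipschitz and positively homogeneous, and (i) follows from the Hahn--Banach theorem.

(ii) Let $\ell$ be the Fr\'echet derivative at $z$. For $|\zeta|=r$, \eqref{super} at $z_j$ gives $\ell_j\cdot\zeta\ge\ell\cdot\zeta-o(r)-C|z_j-z|$. Let $j\to\infty$ and then $r\downarrow0$, to obtain $\ell_j\to\ell$. Conversely, if the supergradients converge, \eqref{super} at $z'$ and at $z''$ yields \eqref{strict}. If a smooth function touches $U$ from below, its derivative equals every supergradient, and $U$ is differentiable by \eqref{super}.

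(iii) By (ii), the regular set is the intersection over $j$ of the open sets of points having a neighborhood on which the supergradients form a set of diameter less than $1/j$. It is dense by the Borwein--Preiss principle, applied on a small closed ball, and the last assertion of (ii).

Fix a unit vector $\zeta$ from a countable dense set, and rationals $a<a'$. Consider the points having supergradients $\ell^\pm$ with $\ell^-\cdot\zeta\le a$ and $\ell^+\cdot\zeta\ge a'$. These countably many sets cover the points where $\partial^+U$ is not a singleton. Let $z,z'$ be nearby points of one such set, with $z'-z=s\zeta+\zeta'$, $s\ge0$ and $\zeta'\perp\zeta$. Adding \eqref{super} for $\ell^-$ at $z$ and for $\ell^+$ at $z'$ gives
\[
(a'-a)s\le C|\zeta'|+C|z'-z|^{6/5}.
\]
On a small ball this implies $s\le C|\zeta'|$, so the set lies locally on a Lipschitz graph over $\zeta^\perp$. Separability completes the proof.

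(iv) Apply \eqref{super} to $U$ and to $-U$. Then $U$ is differentiable, and its Taylor remainder $\mathrm{Rem}(z;\zeta)$ is $O(|\zeta|^{6/5})$ locally uniformly. Now take $|\zeta'|=|\zeta|$ in the identity
\[
(DU(z+\zeta)-DU(z))\cdot\zeta'=\mathrm{Rem}(z;\zeta+\zeta')-\mathrm{Rem}(z;\zeta)-\mathrm{Rem}(z+\zeta;\zeta').\qed
\]

\subsection{Proof of Lemma \ref{law}}
By Lemma \ref{transfer}, inequality \eqref{super} passes from $(X,Z)$ to any pair with the same law. So do the inequalities expressing that $U$ is Fr\'echet differentiable at $(X,t)$ with derivative $(Z,\pi)$. In the latter case, take $(\hat X,\hat Z,\hat Z')$ such that $\hat Z,\hat Z'$ are conditionally independent given $\hat X$ and both pairs have the law of $(X,Z)$. Uniqueness of the derivative gives $\hat Z=\hat Z'$. Hence $Z=f(X)$ for a Borel map $f$. For any $X'$ with the law of $X$, the point $(X',t)$ is then regular, with derivative $(f(X'),\pi)$. \qed

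\section{Proof of Proposition \ref{dpp}}

(i) Put $e^2=\int_0^\tau\|v\|_*^2ds$, so that $\|y(s)\|_*^2\le se^2$. By (A) and Young's inequality,
\[
J_\tau(X,v;F_T)\ge\frac{\lambda_T}4e^2-C\wt X^2,\qquad J_\tau(X,0;F_T)\le C\wt X^2.
\]
Only controls with $e\le C\wt X$ therefore matter. Using the same control from $X$ and from $X'$ gives \eqref{lip} and the $L^1$-Lipschitz bound under (B).

Consider two choices of $(\mathcal F^0,w,b)$, and initial conditions with the same law taking finitely many values. Separable atomless probability algebras are isomorphic. Applying this on each level set, we obtain an isomorphism of the initial $\sigma$-fields which matches the initial conditions. Extend it by matching the Wiener processes. It maps controls to controls and preserves costs, so the two values agree. General initial conditions follow from \eqref{lip}.

(ii) Fix a control on $[0,\delta]$, and let $\xi=X(\delta)$. Let $I(\xi)$ be the infimum of the expected remaining cost over all continuations. We must show that $I(\xi)=\bE V(\xi,t+\delta)$.

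Once the path of $b$ on $[0,\delta]$ is frozen, a continuation is a control for the initial $\sigma$-field $\mathcal F^\delta$ and the increments of $w$ and $b$ after $\delta$. By (i), $I(\xi)\ge\bE V(\xi,t+\delta)$. If $\xi$ takes finitely many values in $\cH_\delta$, pasting nearly optimal controls gives equality. Both sides are continuous in $\xi$ for $\|\cdot\|_*$, by the estimates in (i). So equality holds in general.

(iii) It suffices to consider controls which cost no more than the zero control. With $e^2=\int_0^\delta\|v\|_*^2ds$, the two states differ by at most $\sqrt\delta\,e$. Then (A) and \eqref{lip} give
\[
\frac\lambda2e^2\le C(\wt X+\sqrt\delta\,e)\sqrt\delta\,e.
\]
For small $\delta$ this is \eqref{energy}. It follows that the two costs differ by at most $C\wt X^2\delta$, which gives the first bound in \eqref{short}. The second follows from the first and \eqref{lip}.

(iv) For a constant control, $J_h(X,v;V(\cdot,t+h))$ depends only on the law of $(X,v)$. By (ii) it is at least $V(X,t)$. Conditioning successively on the past of the common noise proves monotonicity for piecewise constant generalized controls. Such controls are dense, as one sees by averaging a control over the preceding interval of a fine partition. The costs are continuous in the control, so monotonicity holds in general. For an optimal control, the values at $s=0$ and at $s=T-t$ coincide. \qed

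\end{document}
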